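# Dimension-free Complexity of First-order Methods for Discrete-time Static Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent is known to reach an $\epsilon$-stationary point of the static output feedback (SOF) quadratic cost at the dimension-free rate $O(\epsilon^{-2})$. We determine how far this rate can be improved over plants of arbitrary dimension with bounded initial optimality gap, bounded data, and value matrices bounded in spectral norm on a sublevel set. On this class, gradient descent with step sizes at most $1/L$ needs $\Omega(\epsilon^{-2})$ iterations, where $L$ is the smoothness constant. A deterministic first-order method succeeds with $O(\epsilon^{-5/3}\log(1/\epsilon))$ queries, and every deterministic first-order method needs $\Omega(\epsilon^{-5/3})$. The last bound also holds for randomized methods when the oracle has finite precision and range, however fine and large. The hard plants are open-loop nilpotent, measure a subset of the state coordinates, and have identity weights and identity initial second moment.

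## I. Introduction

Linear quadratic control is a standard test case for the theory of policy gradient methods. Under state feedback the cost is gradient dominated, so gradient descent converges linearly to the optimal gain [1]. This property fails for static output feedback (SOF). Even SOF stabilization is NP-hard [2], [3], so guarantees for local search usually assume a stabilizing initial gain and ask only for a stationary point.

Fatkhullin and Polyak [4] proved an $O(\epsilon^{-2})$ bound for this task in continuous time. Duan, Li, Li and Zhao [5] obtained a dimension-free $O(\epsilon^{-2})$ bound in discrete time and showed that the Hessian is Lipschitz on sublevel sets. Feng and Ni [6] used a Lipschitz Hessian to reach $O(\epsilon^{-7/4}\log(1/\epsilon))$ in continuous time. The lower bounds of Ziemann et al. [7] concern a different cost, that of estimating a policy gradient from data.

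More is known for general smooth functions. Gradient descent can need essentially $\epsilon^{-2}$ steps [8], while Lipschitz third derivatives allow $O(\epsilon^{-5/3}\log(1/\epsilon))$ queries [9]. Carmon et al. [10] proved a deterministic lower bound of $\Omega(\epsilon^{-8/5})$. Zhou [11] raised it to $\Omega(\epsilon^{-5/3})$, and Zhang et al. [12] treated randomized methods. These lower bounds do not apply to SOF, because their hard functions are freely designed. An SOF cost is a special rational function of an unstructured matrix, and its nonlinearity acts through matrix products rather than coordinate by coordinate.

This paper proves lower bounds for SOF costs themselves. We work with the class of *regular* instances in Definition 1, which bounds spectral norms and the initial gap but not the dimensions. The contributions are the following.

1. On regular instances, the derivatives of the cost of every order have dimension-free bounds. Combined with [9], this gives a deterministic method with $O(\epsilon^{-5/3}\log(1/\epsilon))$ queries.
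2. There are regular instances with identity weights on which gradient descent needs $\Omega(\epsilon^{-2})$ iterations, for every schedule of step sizes at most $1/L$.
3. On such instances every deterministic first-order method needs $\Omega(\epsilon^{-5/3})$ queries. So does every randomized method if the oracle has finite precision and range.

The optimal deterministic exponent on this class is therefore $5/3$. To our knowledge, no polynomial lower bound for all deterministic first-order methods was known for this problem.

We take the zero-chain argument, hidden rotations, and a potential with derivative $s^2(s-1)$ from [10] and its precursor [13]. Slowing a chain by dividing it into blocks is the mechanism of [11]. The new ingredients are an exact realization of a matrix chain as an SOF cost, and a proof that no gain, diagonal or not, is nearly stationary before the end of the chain. That proof ends with a dimension count of the kind Halmos [14] used to show that the unilateral shift is not quasitriangular.

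Section II fixes the setting. Section III constructs the hard plants and studies their cost. Section IV proves the complexity bounds, and Section V concludes.

**Notation:** $\|X\|$, $\|X\|_F$ and $\|X\|_4$ are the spectral, Frobenius and Schatten 4-norms. We write $\rho(X)$ for the spectral radius, $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$, and $e_i$ for standard basis vectors. For a matrix, $X=O(t)$ means $\|X\|=O(t)$. Constants in $O_\kappa(\cdot)$ depend only on $\kappa$. From Section II on, constants in $O(\cdot)$ are absolute.

## II. Preliminaries

The plant is
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^d$, and $C$ of full row rank. Let $Q,R\succ0$ and $X_0=\mathbb E\,x_0x_0^\top\succ0$. The feedback $u_t=-Ky_t$ has cost
$$J(K)=\mathbb E\sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top Ru_t\big).$$
Put $A_K=A-BKC$. The cost is finite exactly on $\mathbb K=\{K:\rho(A_K)<1\}$. There $J(K)=\mathrm{Tr}(P_KX_0)$, where
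$$P_K=Q+C^\top K^\top RKC+A_K^\top P_KA_K,\qquad \Sigma_K=X_0+A_K\Sigma_KA_K^\top .$$

We use three facts from [5, Lemmas 1, 4 and 6]. First, sublevel sets of $J$ are compact, so $J$ has a minimum $J^*$. Second, $\nabla J(K)=2E_K\Sigma_KC^\top$ with $E_K=RKC-B^\top P_KA_K$. Third, for $K,K+\Delta\in\mathbb K$,
$$J(K+\Delta)-J(K)=\mathrm{Tr}\Big(\Sigma_{K+\Delta}(\Delta C)^\top\big[2E_K+(R+B^\top P_KB)\Delta C\big]\Big).\tag{1}$$

**Definition 1.** Let $\kappa\ge1$. An instance with initial gain $K_0\in\mathbb K$ is *$\kappa$-regular* if

- $\|B\|$, $\|C\|$, $\|R\|$, $\|X_0\|$, $\|Q^{-1}\|$ and $J(K_0)-J^*$ are at most $\kappa$, and
- $\|P_K\|\le\kappa$ whenever $J(K)\le J(K_0)+1$.

It is *normalized* if, in addition, $Q=X_0=I_n$, $R=I_m$, $C=[I_d\ \ 0]$, $K_0=0$, $\|A\|\le\kappa$ and $A^9=0$.

The rate in [5] is expressed through $\|B\|$, $\|C\|$, $\|R\|$, $\sigma_{\min}(Q)$, $\mu=\sigma_{\min}(X_0)$ and $\alpha=J(K_0)$. These quantities determine a $\kappa$ for which the instance is $\kappa$-regular, since $\|P_K\|\le J(K)/\mu$ and $\|X_0\|\le\alpha/\sigma_{\min}(Q)$. They also bound the dimension, since $\alpha\ge n\mu\sigma_{\min}(Q)$. Definition 1 removes this implicit restriction, and our lower bounds concern the larger class. In the hard instances, $n$ and $J(K_0)$ grow as $\epsilon\to0$, while $\kappa$ stays fixed.

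A gain $K\in\mathbb K$ is *$\epsilon$-stationary* if $\|\nabla J(K)\|_F\le\epsilon$. A *first-order method* knows $\epsilon$, $\kappa$ and all data except $A$ and $B$. It adaptively queries arbitrary gains and receives $J(K)$ and $\nabla J(K)$, or $+\infty$ if $K\notin\mathbb K$. Its output counts as a query, and its computation is unrestricted.

## III. Hard Plants and Cost Properties

We first show that regular instances are uniformly smooth to every order. We then construct the hard plants and locate their approximate stationary points.

### A. Derivatives of the Cost

**Lemma 1 (Dimension-free derivative bounds).** *For a $\kappa$-regular instance there are $\varrho,c>0$, depending only on $\kappa$, with the following property. If $J(K)\le J(K_0)+1$ and $\|\Delta\|_F=1$, then $\|\nabla J(K)\|_F\le c$, and*
$$\varphi(\zeta)=J(K+\zeta\Delta)-J(K)-\zeta\langle\nabla J(K),\Delta\rangle$$
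*extends analytically to $|\zeta|\le\varrho$ with $|\varphi(\zeta)|\le c|\zeta|^2$. In particular, $|\varphi^{(j)}(0)|\le c\,j!\,\varrho^{2-j}$ for $j\ge2$.*

*Proof.* We have $\kappa^{-1}I\preceq P_K\preceq\kappa I$ and $A_K^\top P_KA_K\preceq(1-\kappa^{-2})P_K$. Hence there are $\varrho>0$ and $\theta<1$, depending only on $\kappa$, such that $A(\zeta)=A_K-\zeta B\Delta C$ satisfies $\|A(\zeta)^t\|\le\kappa\theta^t$ for complex $|\zeta|\le\varrho$.

The series $\Sigma(\zeta)=\sum_tA(\zeta)^tX_0(A(\zeta)^\top)^t$ is therefore analytic and $O_\kappa(1)$. Telescoping gives $\|A(\zeta)^t-A_K^t\|_F\le t\kappa^4\theta^{t-1}|\zeta|$, so $\|\Sigma(\zeta)-\Sigma_K\|_F=O_\kappa(|\zeta|)$. Also $E_K=O_\kappa(1)$, because $C^\top K^\top RKC\preceq P_K$. By (1),
$$\varphi(\zeta)=2\zeta\,\mathrm{Tr}\big((\Sigma(\zeta)-\Sigma_K)(\Delta C)^\top E_K\big)+\zeta^2\,\mathrm{Tr}\big(\Sigma(\zeta)(\Delta C)^\top(R+B^\top P_KB)\Delta C\big).$$
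In each trace, two factors are controlled in Frobenius norm and the rest in spectral norm. Thus $|\varphi(\zeta)|=O_\kappa(|\zeta|^2)$.

Finally, take $\Delta$ opposite to the gradient and $\zeta=\varrho$. This gives $\varrho\|\nabla J(K)\|_F\le J(K)-J^*+O_\kappa(1)=O_\kappa(1)$. The last claim of the lemma is Cauchy's estimate. ∎

### B. Construction

**Lemma 2 (Realization).** *Let $G\in\mathbb R^{d\times m}$ and $M_1,M_2,M_3\in\mathbb R^{m\times d}$ have norm at most $1$. Let $F_1\in\mathbb R^{m\times m}$ and $F_2\in\mathbb R^{d\times d}$ have norm at most $1/6$. Put $\Phi_k=(KG)^{k-1}K$.*

*There is a plant with $n=4d+11m$, $Q=X_0=I$, $R=I$, $C=[I_d\ \ 0]$, $A^9=0$ and $A,B=O(1)$ for which $\mathbb K=\{K:\rho(KG)<1\}$. On this set, $J(K)=J(0)+72f(K)$, where*
$$f(K)=\sum_{k\ge1}\Big(\tfrac12\|\Phi_k\|_F^2-\langle F_1\Phi_k,\Phi_kF_2\rangle\Big)+\sum_{k=1}^3\langle M_k,\Phi_k\rangle .$$
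*Moreover, $\|P_K\|=O\big(1+\sum_k\|\Phi_k\|^2\big)$.*

The proof is in Appendix A. We now choose the data. Let $\delta\le1/8$ be a small positive absolute constant. No constant hidden in $O(\cdot)$ in this section depends on it. For an integer $N\ge3$, put
$$a=\delta/N,\qquad T=N^4,\qquad \ell=TN=N^5 .$$
We view $\mathbb R^\ell=\mathbb R^T\otimes\mathbb R^N$ as $T$ consecutive blocks of length $N$.

Let $\psi\in\mathbb R^N$ be the unit vector with $\psi_1=\psi_N=\frac12$ and all other entries equal to $(2N-4)^{-1/2}$. Define a symmetric tridiagonal matrix $H_N$ by
$$x^\top H_Nx=\frac1{8N}\sum_{j<N}(\phi_{j+1}-\phi_j)^2,\qquad \phi_j=x_j/\psi_j .$$
Then $H_N\psi=0$, and $0\preceq H_N\preceq I$ because $\psi_j^{-2}\le2N$. If $x\perp\psi$, then $\sum_j\psi_j^2\phi_j=0$, and hence
$$\|x\|^2\le(\max\phi-\min\phi)^2\le8N^2\,x^\top H_Nx.\tag{2}$$

Let $U$ be the shift on $\mathbb R^T$, with $Ue_i=e_{i+1}$ for $i<T$ and $Ue_T=0$. Define
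$$H=I_T\otimes H_N,\quad \Psi=I_T\otimes\psi,\quad F=4a\,U\otimes e_1e_N^\top,\quad \Gamma=4I_T\otimes e_Ne_N^\top,$$
$$L_1=-4a^3e_1e_1^\top,\qquad L_2=-\tfrac12I+\tfrac14H+a^2\Gamma,\qquad L_3=-\tfrac23a\Gamma .$$
The $\ell\times\ell$ matrices $F$ and $L_k$ are tridiagonal. The matrix $\Psi$ has orthonormal columns, and
$$H\Psi=0,\qquad \Psi^\top F\Psi=aU,\qquad \Psi^\top\Gamma\Psi=I,\qquad \Psi^\top e_1=\tfrac12e_1.\tag{3}$$

Take *frames* $V\in\mathbb R^{d\times\ell}$ and $W\in\mathbb R^{m\times\ell}$, with orthonormal columns $v_i$ and $w_i$. The *hard plant* is the plant of Lemma 2 with
$$G=VW^\top,\qquad F_1=WFW^\top,\qquad F_2=VFV^\top,\qquad M_k=WL_kV^\top .$$
Changing the frames amounts to orthogonal changes of coordinates in the plant of Appendix A, so $J(0)$ does not depend on them.

We identify an $\ell\times\ell$ matrix $X$ with the gain $WXV^\top$. For a gain $K$, write
$$Z=W^\top KV=S+\Xi,\qquad K_\perp=K-WZV^\top,$$
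where $S$ is symmetric and $\Xi$ is skew-symmetric. Since $W^\top\Phi_kV=Z^k$,
$$f(K)=\sum_{k\ge1}\Big(\tfrac12\|\Phi_k\|_F^2-\langle FZ^k,Z^kF\rangle\Big)+\sum_{k=1}^3\mathrm{Tr}(L_kZ^k).\tag{4}$$
Let $q_k$ be the $k$th term of the first sum. Then $f=h+\sum_{k\ge2}q_k+\pi_1+\pi_2+\pi_3$, where
$$h=\tfrac12\|K_\perp\|_F^2+\|\Xi\|_F^2+\tfrac14\mathrm{Tr}(HS^2)-\tfrac14\mathrm{Tr}(H\Xi^\top\Xi),$$
$$\pi_1=-4a^3Z_{11},\qquad \pi_2=a^2\mathrm{Tr}(\Gamma Z^2)-\langle FZ,ZF\rangle,\qquad \pi_3=-\tfrac23a\,\mathrm{Tr}(\Gamma Z^3).$$

### C. Cost Function Properties

Throughout this subsection, $f$ is the function (4) and $\delta$ is sufficiently small.

**Lemma 3 (Uniform coercivity).** *There is an absolute constant $\kappa_0$ such that every hard plant, with $K_0=0$, is a normalized $\kappa_0$-regular instance. If $K\in\mathbb K$ and $\|\nabla f(K)\|_F\le a^3$, then $\|K\|=O(\delta^{1/4})$ and $\|K\|_F=O(\ell^{1/4})$.*

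*Proof.* Let $\mathcal E=\|K_\perp\|_F^2+\|\Xi\|_F^2+\sum_{k\ge2}\|\Phi_k\|_F^2$, and note that $\|Z^k\|_F\le\|\Phi_k\|_F$. The identity $Z^\top Z=Z^2-2\Xi Z$ gives $\|Z\|_4^2\le\mathcal E^{1/2}(1+2\|Z\|_4)$. Therefore
$$\|Z\|_4\le\mathcal E^{1/4}+2\mathcal E^{1/2},\qquad \|K\|\le\mathcal E^{1/4}+3\mathcal E^{1/2},\qquad \|K\|_F=O\big(\ell^{1/4}(1+\mathcal E)\big).\tag{5}$$

The matrices $F$ and $\Gamma$ have rank at most $T$, and $aT^{1/4}=\delta$. Hölder's inequality gives
$$|\pi_1|\le4a^3\|Z\|_4,\qquad |\pi_2|\le4\delta^2\|Z^2\|_F+16\delta^2\|Z\|_4^2,\qquad |\pi_3|\le4\delta\|Z\|_4\|Z^2\|_F .$$
Thus $\sum_j|\pi_j|=O(\delta(1+\mathcal E))$.

Next, $h\ge\frac12(\|K_\perp\|_F^2+\|\Xi\|_F^2)$ and $q_k\ge(\frac12-16a^2)\|\Phi_k\|_F^2\ge\frac14\|\Phi_k\|_F^2$. The terms $h$, $q_k$ and $\pi_j$ are homogeneous of degrees $2$, $2k$ and $j$. The series can be differentiated termwise on $\mathbb K$. Hence
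$$f(K)\ge\mathcal E/8-O(\delta),\qquad \langle\nabla f(K),K\rangle\ge\mathcal E/2-O(\delta).\tag{6}$$

The first inequality gives $J(0)-J^*=O(\delta)$. It also gives $\mathcal E=O(1)$ when $J(K)\le J(0)+1$, and then $P_K=O(1)$ by (5) and Lemma 2. This proves regularity.

Suppose $\|\nabla f(K)\|_F\le a^3$. Since $a^3\ell^{1/4}\le\delta$, (5) and (6) give $\mathcal E/2\le O(\delta(1+\mathcal E))$. Thus $\mathcal E=O(\delta)$, and (5) finishes the proof. ∎

We need a much stronger bound, of order $a$. Define the norm $|K|_*=\|S\|+\|\Xi\|+\|K_\perp\|$, which satisfies $\|K\|\le|K|_*\le4\|K\|$.

**Lemma 4 (Contraction).** *There are absolute constants $r_0\in(0,\frac14]$ and $b>0$, independent of $\delta$, such that for $r=|K|_*\le r_0$ and $0\le\eta\le0.72$,*
$$|K-\eta\nabla f(K)|_*\le r-\tfrac\eta4\big(r^3-b^3a^3\big).$$

*Proof.* Write $\nabla f=\nabla h+g$. Direct differentiation gives
$$\nabla h=K_\perp+\big[2\Xi-\tfrac14(H\Xi+\Xi H)\big]+\tfrac14(HS+SH).\tag{7}$$
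The gradient of a trace with $j$ factors $K$ or $K^\top$ is a sum of $j$ products, each with $j-1$ such factors. For $\|K\|\le\frac14$ this yields
$$g(K)=\nabla\big(\tfrac12\|KGK\|_F^2+\pi_1+\pi_2+\pi_3\big)+O\big(a^2\|K\|^3+\|K\|^5\big).\tag{8}$$
The gradient of $\frac12\|KGK\|_F^2$ is $KGK(GK)^\top+(KG)^\top KGK$, which equals $2S^3$ at $K=S$. Put $s=\|S\|$ and $\beta=r-s$. Then
$$g(K)=2S^3+O\big(\beta r^2+r^5+ar^2+a^2r+a^3\big).$$

Consider the three components of $K-\eta(\nabla h+2S^3)$. The component $K_\perp$ is multiplied by $1-\eta$. The skew component has norm at most $(|1-2\eta|+\eta/2)\|\Xi\|\le(1-\eta/4)\|\Xi\|$. The symmetric component is
$$\tfrac14\big[(I-\eta H)S+S(I-\eta H)\big]+\tfrac12\big(S-4\eta S^3\big).$$
Its norm is at most $s-2\eta s^3$, because $x-4\eta x^3$ is odd and increasing on $[-\frac14,\frac14]$. Altogether,
$$|K-\eta\nabla f|_*\le r-\eta\big(2s^3+\beta/4\big)+\eta\,O\big(\beta r^2+r^5+ar^2+a^2r+a^3\big).$$
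For small $r_0$, Young's inequality bounds the $O(\cdot)$ term by $\beta/8+r^3/4+O(a^3)$. The claim follows from $2s^3+\beta/8\ge2(s^3+\beta^3)\ge r^3/2$. ∎

At scale $a$, the stationarity equation reduces to an equation for a symmetric $T\times T$ matrix $Y$. Its residual is
$$\mathcal G(Y)=2Y-UYU^\top-U^\top YU-e_1e_1^\top+2Y^3-2Y^2 .$$

**Lemma 5 (Shift obstruction).** *There is an absolute constant $\tau_0>0$ such that $\|\mathcal G(Y)\|\ge\tau_0$ for every $T\ge2$ and every symmetric $Y\in\mathbb R^{T\times T}$ with $Ye_T=0$.*

The proof is in Appendix B. It shows that a small residual would make $I-Y$ close both to a projection and to its own shift. This is impossible, because shifting adds one dimension to the kernel.

Let $\Pi=e_Te_T^\top\otimes I_N$ be the projection onto the last block.

**Lemma 6 (Location of stationary points).** *If $K\in\mathbb K$ and $\|\nabla f(K)\|_F\le\delta a^3$, then $\|Z\Pi\|>\delta a$.*

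*Proof.* By Lemma 3, $|K|_*\le r_0$. Lemma 4 and the triangle inequality then give $|K|_*^3\le b^3a^3+16\|\nabla f(K)\|$, so $K=O(a)$. By (8), $g(K)=O(a^3)$, and hence $\nabla h=O(a^3)$. Separating the components in (7), we see that $K_\perp$, $\Xi$ and $HS+SH$ are all $O(a^3)$.

The projection $\Pi'=I-\Psi\Psi^\top$ commutes with $H$, and $\|e^{-tH}\Pi'\|\le e^{-t/(8N^2)}$ by (2). Therefore
$$\Pi'S=\int_0^\infty e^{-tH}\Pi'(HS+SH)e^{-tH}\,dt=O(N^2a^3)=O(\delta^2a).$$
Put $Y=\Psi^\top S\Psi/a$. Then $Y=O(1)$ and $K=a\Psi Y\Psi^\top+O(\delta^2a)$.

On a spectral-norm ball of radius $O(a)$, the polynomial part of (8) is $O(a^2)$-Lipschitz and the remainder is $O(a^5)$. So $g(K)$ is within $O(\delta^2a^3)$ of that polynomial evaluated at $X=a\Psi Y\Psi^\top$, namely
$$2X^3-4a^3e_1e_1^\top+a^2(\Gamma X+X\Gamma)-F^\top XF-FXF^\top-\tfrac23a\big(\Gamma X^2+X\Gamma X+X^2\Gamma\big).$$
By (3), multiplying this matrix by $\Psi^\top$ on the left and $\Psi$ on the right gives $a^3\mathcal G(Y)$. The same operation annihilates the symmetric component $\frac14(HS+SH)$ of $\nabla h$. Applying it to the symmetric component of $\nabla f(K)$ yields $\mathcal G(Y)=O(\delta)$.

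Suppose that $\|Z\Pi\|\le\delta a$. Then $\|Ye_T\|\le(\|Z\Pi\|+\|\Xi\|)/a=O(\delta)$. Setting the last row and column of $Y$ to zero changes $\mathcal G(Y)$ by $O(\delta)$. For small $\delta$, this contradicts Lemma 5. ∎

The value of $\delta$ is now fixed. For $j\le\ell$, let $f_j$ be the function (4) built from the first $j$ columns of $V,W$ and the leading $j\times j$ submatrices of $F,L_k$. Its loop matrix is $G_j=\sum_{i\le j}v_iw_i^\top$, and we set $f_j=+\infty$ where $\rho(KG_j)\ge1$. Thus $f_\ell=f$. Inequalities (5) and (6) also hold for $f_j$, since the bounds used in their proof pass to leading submatrices.

**Lemma 7 (Zero-chain property).** *Let $0\le t<\ell$. Suppose that, for every $j>t$,*
$$Kv_j=0,\qquad\text{and}\qquad w_j^\top Kv_i=w_j^\top KK^\top w_i=0\quad\text{for all } i\le t.\tag{9}$$
*Then $f(K)=f_{t+1}(K)$. If this value is finite, then also $\nabla f(K)=\nabla f_{t+1}(K)$.*

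*Proof.* Condition (9) gives
$$KG=KG_t,\qquad GKG_t=G_tKG_t,\qquad G_tKK^\top G^\top=G_tKK^\top G_t^\top .$$
By the first identity, replacing $G$ by $G_t$ changes neither $\rho(KG)$ nor $\Phi_k$. We claim that it also preserves
$$\nabla\tfrac12\|\Phi_k\|_F^2=\sum_{i+j=k-1}\big((KG)^i\big)^\top\Phi_k\big((GK)^j\big)^\top .$$
This is clear for $j=0$. For $j\ge2$, the first two identities give $(GK)^j=(G_tK)^j$. For $j=1$, the product $\Phi_k$ ends in $G_tK$, and the third identity applies. The same reasoning holds with $G_{t+1}$ in place of $G$. So these terms of $f$ and $f_{t+1}$ have equal values and gradients.

The other terms of (4) depend only on $Z$, which by (9) is supported on its leading $t\times t$ block. In their values and gradients, each factor $F$, $F^\top$, $L_2$ or $L_3$ is adjacent to a factor $Z$ or $Z^\top$. These coefficient matrices are tridiagonal, so only their leading $(t+1)\times(t+1)$ blocks contribute. The same holds for $L_1$, which has only a $(1,1)$ entry. ∎

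## IV. Complexity Analysis

We begin with the upper bounds and then prove the three lower bounds.

### A. Convergence to Stationary Points

We use the following result of Carmon, Duchi, Hinder and Sidford [9, Theorem 2]. Suppose a function on a Euclidean space has an $L_1$-Lipschitz gradient, an $L_3$-Lipschitz third derivative along every line, and initial gap at most $\Delta_0$. For $\epsilon$ small in terms of these constants, their deterministic method finds an $\epsilon$-stationary point with
$$O\big(\Delta_0L_1^{1/2}L_3^{1/6}\epsilon^{-5/3}\log(L_1\Delta_0/\epsilon^2)\big)$$
evaluations of the function and its gradient. By construction, its outer iterates never increase the function value.

**Theorem 1.** *On $\kappa$-regular instances, gradient descent with a step size depending only on $\kappa$ finds an $\epsilon$-stationary point in $O_\kappa(\epsilon^{-2})$ iterations. For $\epsilon$ small in terms of $\kappa$, a deterministic first-order method finds one with $O_\kappa(\epsilon^{-5/3}\log(1/\epsilon))$ queries.*

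*Proof.* Take $\eta=\min\{\varrho,\frac12\}/c$, with the constants of Lemma 1. That lemma gives $J(K-\eta\nabla J(K))\le J(K)-\frac\eta2\|\nabla J(K)\|_F^2$ whenever $J(K)\le J(K_0)$. Summing over the iterations proves the first claim.

For the second, fix a smooth nondecreasing function $\chi$ that equals the identity on $(-\infty,\frac14]$ and is constant on $[\frac12,\infty]$. Put $\tilde J=\chi(J-J(K_0))$. Sublevel sets of $J$ are compact subsets of the open set $\mathbb K$, so $\tilde J$ is smooth on all of $\mathbb R^{m\times d}$. By Lemma 1 and the chain rule, its derivatives of orders one to four in unit directions are $O_\kappa(1)$. Its initial gap is at most $\kappa$, and one query to $J$ answers one query to $\tilde J$.

Run the method of [9] on $\tilde J$ from $K_0$. Its output satisfies $\tilde J\le0$, and at such a point $\nabla\tilde J=\nabla J$. ∎

If $C$, $R$ and $X_0$ are identity matrices, gradient domination [5, Lemma 7] improves the first bound to $O_\kappa(\log(1/\epsilon))$. The lower bounds below are therefore due to the unmeasured states. In their proofs we take
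$$N=\big\lfloor(\delta^4/\epsilon)^{1/3}\big\rfloor .$$
Then $\epsilon\le\delta a^3$, so Lemmas 3 and 6 apply to every $\epsilon$-stationary point of $J$. Also $\ell=\Theta(\epsilon^{-5/3})$ and $T/a^2=\Theta(\epsilon^{-2})$.

### B. Lower Bound for Gradient Descent

**Theorem 2.** *There are absolute constants $c_0,\epsilon_0>0$ such that, for every $0<\epsilon\le\epsilon_0$, some normalized $\kappa_0$-regular instance with $n=O(\epsilon^{-5/3})$ has the following property. Let $K_{i+1}=K_i-\eta_i\nabla J(K_i)$ with arbitrary $\eta_i\in[0,1/100]$. If $K_t$ is $\epsilon$-stationary, then*
$$\sum_{i<t}\eta_i\ge c_0\,\epsilon^{-2}.$$
*Every smoothness constant $L$ of $J$ on the initial sublevel set exceeds $100$, so all step sizes $\eta_i\le1/L$ are covered.*

*Proof.* Take $m=d=\ell$ and $V=W=I$, so that $K=Z$. In a skew-symmetric direction of unit Frobenius norm, the second derivative of $J$ at $0$ is $144(h+\pi_2)\ge108-O(a^2)$. This exceeds $100$ for small $\epsilon_0$, which proves the claim about $L$.

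The iteration is gradient descent on $f$ with steps $72\eta_i\le0.72$. For small $\epsilon_0$ we have $ba\le r_0$. The right side in Lemma 4 is increasing in $r\in[0,r_0]$, so induction gives $|K_i|_*\le ba$ for all $i$.

We now bound how fast the iterates spread along the chain. Let
$$\Lambda=\mathrm{diag}(1,2,\dots,2^{T-1})\otimes I_N,\qquad \omega(K)=\|S\Lambda\|+\|\Xi\Lambda\| .$$
Both $\|Z\Lambda\|$ and $\|Z^\top\Lambda\|$ are at most $\omega(K)$, and their sum is at least $\omega(K)$. Since $\Lambda$ commutes with $H$, (7) shows that $K\mapsto K-\eta\nabla h(K)$ does not increase $\omega$ for $0\le\eta\le0.72$.

Apart from $L_1$, every term of $g(K)$ is a product that contains $Z$ or $Z^\top$, and at most two factors from $F,F^\top,\Gamma$. Conjugation by $\Lambda$ at most doubles the norms of those three matrices. Multiply such a product, or its transpose, by $\Lambda$ on the right, and move $\Lambda$ to the nearest factor $Z$ or $Z^\top$. Summing the resulting bounds gives, for $\|K\|\le ba$,
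$$\omega(g(K))=O\big(a^2\omega(K)+a^3\big).$$
Consequently $\omega(K_{i+1})+a\le(1+c_1a^2\eta_i)(\omega(K_i)+a)$ for an absolute constant $c_1$.

If $K_t$ is $\epsilon$-stationary, Lemma 6 gives
$$\delta a<\|K_t\Pi\|\le2^{1-T}\omega(K_t)\le2^{1-T}a\exp\Big(c_1a^2\sum_{i<t}\eta_i\Big).$$
For small $\epsilon_0$, this forces $\sum_{i<t}\eta_i\ge T/(2c_1a^2)=\Omega(\epsilon^{-2})$. ∎

### C. Lower Bound for Deterministic Methods

**Theorem 3.** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. For every $0<\epsilon\le\epsilon_0$ and every deterministic first-order method, there is a normalized $\kappa_0$-regular instance, of dimension polynomial in $1/\epsilon$, on which none of the first $c_0\epsilon^{-5/3}$ queries is $\epsilon$-stationary.*

*Proof.* Take $m=\ell^2$ and $d=2\ell^3$. We choose the frames while the method runs. Let $K^{(0)},K^{(1)},\dots$ be its queries. When $K^{(t)}$ arrives, with $t<\ell$, the first $t$ columns of each frame are already fixed.

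Choose a unit vector $v_{t+1}$ orthogonal to $v_1,\dots,v_t$ and to all rows of $K^{(0)},\dots,K^{(t)}$. This imposes at most $t+(t+1)m<d$ constraints. Choose a unit vector $w_{t+1}$ orthogonal to $w_1,\dots,w_t$ and to
$$K^{(s)}v_i,\qquad K^{(s)}K^{(s)\top}w_i\qquad(1\le i\le s\le t).$$
This imposes at most $t^2+2t<m$ constraints. Answer the query with the value and gradient of $J(0)+72f_{t+1}$. If the method stops early, complete the frames by the same rule, using zero queries.

For the completed frames, each $K^{(t)}$ satisfies (9). By Lemma 7, every answer is correct for the resulting hard plant. If $t\le\ell-N$, then $K^{(t)}V\Pi=0$, so $K^{(t)}$ is not $\epsilon$-stationary by Lemma 6. Finally, $\ell-N=\Omega(\epsilon^{-5/3})$. ∎

Theorems 1 and 3 determine the deterministic complexity of $\kappa$-regular instances up to one logarithm, for each fixed $\kappa\ge\kappa_0$. Theorem 3 allows momentum, line searches, quasi-Newton updates and queries outside the initial sublevel set. It also covers methods that try to identify the plant from the oracle's answers.

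### D. Influence of Randomization

Let $0<\nu<1$. A *$\nu$-accurate oracle* may return a number within $\nu$ of $J(K)$ together with a matrix within $\nu$ of $\nabla J(K)$ in Frobenius norm. Alternatively, it may report overflow, but only if $J(K)\ge J(K_0)+1/\nu$. Its answer may depend on the index of the query.

**Theorem 4.** *Let $c_0,\epsilon_0$ be as in Theorem 3. For every $0<\epsilon\le\epsilon_0$, every $\nu\in(0,1)$ and every randomized first-order method, there are a normalized $\kappa_0$-regular instance and a $\nu$-accurate oracle such that, with probability at least $1/2$, none of the first $c_0\epsilon^{-5/3}$ queries is $\epsilon$-stationary. The dimension depends on $\epsilon$ and $\nu$.*

*Proof.* We first record a continuity property. There are $\varrho,c>0$, depending only on $\ell$ and $\nu$, such that $f_j(K)\le2/\nu$ implies both of the following:

- $\|K\|_F\le c$;
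- $f_j$ and $\nabla f_j$ are $c$-Lipschitz on the Frobenius ball of radius $\varrho$ about $K$.

Indeed, (5) and (6) bound $\|K\|_F$ and $\sum_k\|Z^k\|_F^2$. The latter bound confines $Z$ to a compact set of Schur stable $j\times j$ matrices. On a neighborhood of that set, $\|Z^k\|$ decays geometrically and uniformly. Moreover, $\Phi_k=KVZ^{k-2}W^\top K$ for $k\ge2$, with the frames truncated to $j$ columns. So the first two derivatives of the series (4) are bounded independently of $m$ and $d$.

Take $m=d$ large, and draw $V$ and $W$ independently and uniformly. Consider an ideal run in which the query $K^{(t)}$, for $t<\ell$, is answered from $J(0)+72f_{t+1}$ if $f_{t+1}(K^{(t)})\le1/\nu$, and by overflow otherwise. In this run, $K^{(t)}$ depends only on the random seed and the first $t$ columns of the frames. Put
$$\hat K^{(t)}=\Big(I-\sum_{j>t}w_jw_j^\top\Big)K^{(t)}\Big(I-\sum_{j>t}v_jv_j^\top\Big).$$
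This gain satisfies (9).

Conditionally on the seed and the first $t$ columns, each later column is uniform on the unit sphere of a subspace of dimension $m-t$. The conditional expectation of $\|K^{(t)}-\hat K^{(t)}\|_F^2$ is therefore at most $2\ell\|K^{(t)}\|_F^2/(m-\ell)$. Given $\sigma>0$, Markov's inequality shows that for large $m$, with probability at least $1/2$,
$$\|K^{(t)}-\hat K^{(t)}\|_F\le\sigma\|K^{(t)}\|_F\qquad\text{for all }t<\ell.\tag{10}$$

Assume (10), with $\sigma$ small in terms of $\epsilon$ and $\nu$. Suppose that $f$ or $f_{t+1}$ is at most $1/\nu$ at $K^{(t)}$. Then $\hat K^{(t)}$ is within $c\sigma$ of $K^{(t)}$, and the same function is at most $2/\nu$ there. By Lemma 7, the two functions have equal values and gradients at $\hat K^{(t)}$. Their values and gradients at $K^{(t)}$ therefore differ by at most $2c^2\sigma\le\nu/72$.

It follows that every numerical answer in the ideal run is admissible. Overflow answers are admissible too, since $f(K^{(t)})<1/(72\nu)$ would imply $f_{t+1}(K^{(t)})\le1/\nu$.

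Now suppose that $K^{(t)}$ is $\epsilon$-stationary for some $t\le\ell-N$. Then $\|K^{(t)}\|_F=O(\ell^{1/4})$ by Lemma 3. Since $\hat K^{(t)}V\Pi=0$, (10) gives $\|Z\Pi\|=O(\sigma\ell^{1/4})\le\delta a$. This contradicts Lemma 6.

Let the actual oracle give the ideal answer whenever that answer is admissible, and an arbitrary admissible answer otherwise. On the event (10), the two runs coincide. Averaging over the frames yields a fixed instance with the stated property. ∎

## V. Conclusion

We have studied SOF instances whose spectral norms and initial gap are bounded independently of the dimension. On this class, the $\epsilon^{-2}$ rate is tight for gradient descent with steps at most $1/L$. The optimal exponent for deterministic first-order methods is $5/3$, and randomization cannot lower it when the oracle has finite precision and range. The lower bounds hold with identity weights, coordinate measurements and nilpotent open-loop dynamics.

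A logarithmic gap remains between Theorems 1 and 3. We prove no lower bound for randomized methods with an exact oracle, or for plants of fixed dimension.

## Appendix

### A. Proof of Lemma 2

Define the positive semidefinite square roots
$$D_1=(2I-G^\top G-36F_1^\top F_1)^{1/2},\qquad D_2=(4I-2GG^\top-72F_2F_2^\top)^{1/2}.$$
Put $\tilde M_{3k-2}=36M_k$ for $k=1,2,3$, and $\tilde M_j=0$ for all other $j$. The state consists of $y,s,s',s''\in\mathbb R^d$ and $p,p',o,o',z^1,\dots,z^7\in\mathbb R^m$, and only $y$ is measured. With $z^8=0$, the dynamics are
$$\begin{aligned}
&y^+=Gp'+s+6F_2s'+D_2s'',\qquad s^+=0,\qquad (s')^+=s,\qquad (s'')^+=0,\\
&p^+=-u,\qquad (p')^+=p,\qquad o^+=D_1u,\\
&(o')^+=-u-6F_1p+z^1,\qquad (z^j)^+=z^{j+1}+\tilde M_js .
\end{aligned}$$
Clearly $A,B=O(1)$. With zero input, the state vanishes from time $9$ on, so $A^9=0$.

In closed loop,
$$y_1=Gp_0'+s_0+6F_2s_0'+D_2s_0'',\qquad y_2=Gp_0+6F_2s_0,\qquad y_{t+3}=GKy_t\quad(t\ge0).$$
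Hence
$$-u_{3(k-1)+i}=\Phi_ky_i\qquad(k\ge1,\ i=0,1,2).\tag{11}$$
Since $A^9=0$, we have $\sum_t\|x_t\|^2=O(\|x_0\|^2+\sum_t\|u_t\|^2)$. It follows that the closed loop is stable exactly when $\rho(KG)<1$. The bound on $P_K$ follows from the same estimate and (11).

Now use $X_0=I$. Then $\mathbb E\,y_1y_0^\top=\mathbb E\,y_2y_0^\top=0$, and
$$\mathbb E\,y_2y_1^\top=6F_2,\qquad \mathbb E\,y_1s_0^\top=I,\qquad \sum_{i=0}^2\mathbb E\,y_iy_i^\top=2I+2GG^\top+72F_2F_2^\top+D_2^2=6I .$$
Three kinds of terms in the cost depend on $K$.

First, the squared norms of $u,p,p',y,o,o'$ contribute
$$\sum_t\mathbb E\,u_t^\top\big(4I+G^\top G+36F_1^\top F_1+D_1^2\big)u_t=6\sum_t\mathbb E\|u_t\|^2=36\sum_k\|\Phi_k\|_F^2 .$$

Second, $\|o'_{t+1}\|^2$ contains the cross term $12\langle u_t,F_1p_t\rangle$. It has mean zero at $t=0$. For $t\ge1$ we have $p_t=-u_{t-1}$, and only $t=3k-1$ gives a nonzero mean. That mean is $-72\langle F_1\Phi_k,\Phi_kF_2\rangle$.

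Third, $\|o'_{t+1}\|^2$ contains $2\langle-u_t-6F_1p_t,z_t^1\rangle$. The initial values $z_0^j$ do not affect $u$ or $p$, and so contribute nothing to the mean. The remaining part of $z_t^1$ is $36M_ks_0$ at $t=3k-2$, for $k\le3$. At these times $-u_t=\Phi_ky_1$ and $p_t=\Phi_ky_0$, so the mean is $72\langle M_k,\Phi_k\rangle$.

Adding the three contributions gives $J(K)-J(0)=72f(K)$. ∎

### B. Proof of Lemma 5

We use an elementary fact. If $|c_k|\le2$ for $k\ge0$ and $c_{k+1}-2c_k+c_{k-1}\ge-\sigma$ for $k\ge1$, where $\sigma>0$, then
$$c_1-c_0\le5\sqrt\sigma.\tag{12}$$
Indeed, $4\ge c_j-c_0\ge j(c_1-c_0)-\sigma j(j-1)/2$, and we may take $j=\lceil\sigma^{-1/2}\rceil$.

Suppose that $\|\mathcal G(Y)\|\le\tau$ with $0<\tau\le1$. Extend $Y$ by zero to square-summable sequences indexed by $1,2,\dots$, and replace $U$ by the unilateral shift. Because $Ye_T=0$, this only extends $\mathcal G(Y)$ by zero. Put $D=I-Y$. From $U^\top U=I$ and $UU^\top=I-e_1e_1^\top$ we obtain
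$$UDU^\top+U^\top DU-2D=2(I-D)^2D+\mathcal G(Y).\tag{13}$$
Since $Y$ has finite rank, the spectrum of $D$ consists of finitely many eigenvalues.

*Step 1: bounds on $D$.* Suppose the least eigenvalue $\lambda$ is negative, and evaluate the quadratic forms in (13) at a unit eigenvector. The left side is nonnegative and the right side is at most $2\lambda+\tau$. Thus $\lambda\ge-\tau/2$. If the largest eigenvalue exceeded $2$, then at its eigenvector the left side would be nonpositive and the right side at least $4-\tau$. Hence $-\frac\tau2I\preceq D\preceq2I$, and (13) gives
$$UDU^\top+U^\top DU-2D\succeq-4\tau I.\tag{14}$$

*Step 2: the first column is small.* The diagonal entries of (14) let us apply (12) with $c_0=0$ and $c_k=D_{kk}$. This gives $D_{11}\le10\sqrt\tau$. Since $0\preceq D+\tau I\preceq3I$, we have $\|(D+\tau I)e_1\|^2\le3(D_{11}+\tau)$. Therefore $\|De_1\|=O(\tau^{1/4})$.

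*Step 3: $D$ is nearly shift invariant.* Extend $D$ by zero to an operator $\hat D$ on sequences indexed by $\mathbb Z$, and let $\hat U$ be the bilateral shift. Then $\hat U\hat D\hat U^\top$ is the zero extension of $UDU^\top$. The operator $\hat U^\top\hat D\hat U$ differs from the zero extension of $U^\top DU$ only in row and column $0$, by at most $2\|De_1\|$ in norm. Thus
$$\hat U\hat D\hat U^\top+\hat U^\top\hat D\hat U-2\hat D\succeq-O(\tau^{1/4})I .$$
For a unit vector $x$, the two-sided sequence $c_k=(\hat U^kx)^\top\hat D\,\hat U^kx$ therefore has second differences at least $-O(\tau^{1/4})$. Apply (12) forward from index $0$ and backward from index $1$. This gives $|c_1-c_0|=O(\tau^{1/8})$, uniformly in $x$.

Hence $\hat U^\top\hat D\hat U-\hat D=O(\tau^{1/8})$. Conjugating by $\hat U$ gives the same bound for $\hat U\hat D\hat U^\top-\hat D$. Restricting to positive indices, we obtain
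$$\|UDU^\top-D\|+\|U^\top DU-D\|=O(\tau^{1/8}).\tag{15}$$

*Step 4: counting eigenvalues.* By (13) and (15), $(I-D)^2D=O(\tau^{1/8})$. For small $\tau$, then, $D$ has no eigenvalue in $(\frac14,\frac34)$. Let $j<\infty$ be the number of its eigenvalues that are at most $\frac14$, counted with multiplicity.

The operator $UDU^\top$ is unitarily equivalent to $0\oplus D$, so it has $j+1$ such eigenvalues. The span of the corresponding eigenvectors contains a unit vector $x$ orthogonal to those $j$ eigenvectors of $D$. Then $x^\top Dx\ge\frac34$ and $x^\top UDU^\top x\le\frac14$. This contradicts (15) once $\tau$ is below an absolute constant. ∎

## References

[1] M. Fazel, R. Ge, S. Kakade and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

[2] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

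[3] A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[4] I. Fatkhullin and B. Polyak, "Optimizing static linear feedback: Gradient method," *SIAM J. Control Optim.*, vol. 59, 2021.

[5] J. Duan, J. Li, S. E. Li and L. Zhao, "Optimization landscape of gradient descent for discrete-time static output feedback," arXiv:2109.13132, 2021.

[6] L. Feng and Y.-H. Ni, "Accelerated optimization landscape of linear-quadratic regulator," arXiv:2307.03590, 2023.

[7] I. Ziemann, A. Tsiamis, H. Sandberg and N. Matni, "How are policy gradient methods affected by the limits of control?" arXiv:2206.06863, 2022.

[8] C. Cartis, N. I. M. Gould and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM J. Optim.*, vol. 20, 2010.

[9] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "'Convex until proven guilty': Dimension-free acceleration of gradient descent on non-convex functions," *ICML*, 2017; arXiv:1705.02766.

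[10] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points," Parts I and II, *Math. Program.*, vol. 184, 2020, and vol. 185, 2021.

[11] D. Zhou, "Sharp first-order lower bounds for higher-order smooth nonconvex optimization," arXiv:2606.05438, 2026.

[12] H. Zhang, W. Wu, F. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li and Z. Lin, "Matching randomized first-order bounds for higher-order smooth nonconvex optimization," arXiv:2610.17074, 2026.

[13] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] P. R. Halmos, "Quasitriangular operators," *Acta Sci. Math. (Szeged)*, vol. 29, 1968.
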